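# Denoising from Labels Alone on Task-Level Manifolds: Identifiability, Stability and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers provably learn a function $f=g\circ\pi_{\mathcal M}$ of a noisy input at a rate set by the dimension $d$ of the task-level manifold $\mathcal M\subset\mathbb R^D$. This is described as denoising, although the guarantee concerns only the label. We ask whether the labels determine the clean input $\pi_{\mathcal M}(x)$ when no clean point is observed and the noise may be biased. For generic manifolds we answer this in every pair of dimensions. If $d\ge2$ and $D\ge d+2$, any scalar label that is nowhere locally constant determines the clean input, even from a small ball of inputs that misses $\mathcal M$. For hypersurfaces no label does. For closed curves the answer depends on the parity of $D$. For $D\ge 2d$ and nondegenerate Hölder labels, we turn every accurate predictor into an accurate denoiser and find the minimax denoising rate up to constants.

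## 1 Introduction

The statistical theory of transformers increasingly explains their performance through low-dimensional structure. Havrilla and Liao [2024] and Shi and Liao [2026] obtained intrinsic rates for inputs on a manifold. Shen et al. [2025] allowed the input to fill a tube around a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. They used the model of Cloninger and Klock [2021],
$$f(x)=g(\pi_{\mathcal M}(x)),\qquad \pi_{\mathcal M}(x)=\operatorname*{arg\,min}_{v\in\mathcal M}\|x-v\|, \tag{1}$$
and bounded the squared prediction error of a transformer by $\tilde O(n^{-2\alpha/(2\alpha+d)})$ for $\alpha$-Hölder $g$. They regard $\pi_{\mathcal M}(x)$ as a hidden clean input, and they interpret their bound as a denoising effect.

Other work on (1) estimates directions as well as labels. For curves, see Kereta et al. [2021], Wu and Maggioni [2024], and Saidi and Kuchibhotla [2026]; the last paper proves that the direction of the index gradient is identifiable. The closest result is that of Wu and Maggioni [2026], who estimate $f$ and the tangent spaces with constants polynomial in $D$. They require at least $d$ responses whose joint differential has full rank outside a finite set. Tangent spaces give the normal fiber through $x$, but leave open where on that fiber the clean point lies.

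Methods that do locate the clean point usually draw on other information. Genovese et al. [2012] and Puchkin and Spokoiny [2022] assume that the noise is centered on the manifold. Yan et al. [2026] train on pairs of noisy and clean inputs. Model (1) provides neither, since its input distribution is arbitrary on the tube.

In this paper we ask whether the labels alone determine the clean input. There are two reasons for doubt. A scalar label has level sets of dimension $D-1$, much larger than the fibers. Also, different manifolds can have the same fibers, as concentric circles do. We show that generic curvature removes both obstacles, except in an explicit list of dimensions.

**Identifiability Theory.** Let $\mathcal M$ be generic, with $d\ge2$ and $D\ge d+2$. The values of $f$ on an open set determine $\pi_{\mathcal M}$ there if and only if $g$ is nowhere locally constant over that set. No regularity or genericity of $g$ is needed. The same holds for generic closed curves when $D$ is odd and the inputs go around the curve. In all other dimensions the clean input is never determined (Theorem 1).

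**Stability Theory.** Suppose $D\ge2d$ and $g$ oscillates at its Hölder order. From any predictor $F$ we read out a denoiser whose mean squared error is at most a constant times that of $F$ (Theorem 2). This applies to the transformer of Shen et al. [2025], with no retraining.

**Estimation Theory.** In the same setting, with label noise of standard deviation $\sigma\in[0,1]$, the minimax uniform error for the clean input has order
$$\delta_n=\Big(\frac{\sigma^2\ln n}{n}\Big)^{\frac1{2\alpha+d}}+\Big(\frac{\ln n}{n}\Big)^{\frac1d}. \tag{2}$$
This holds over a class in which unlabeled inputs carry no information about the manifold (Theorem 3).

Section 2 gives the definitions, and Section 3 states the results. Section 4 proves them from geometric tools established in the appendices. Section 5 discusses limitations.

## 2 Preliminaries

### 2.1 Manifold and Projection

Manifolds are smooth, compact, connected and without boundary, with $1\le d<D$. A property is *generic* if it holds for a residual set of embeddings of each abstract manifold, in the $C^\infty$ topology. Norms are Euclidean or operator norms, and $B_\rho$ is the ball of radius $\rho$ about $0$ in $\mathbb R^D$.

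Write $T_v$ and $N_v$ for the tangent and normal spaces at $v\in\mathcal M$, and $\mathrm{II}$ for the second fundamental form. The shape operator of $u\in N_v$ is the symmetric map $A_u$ on $T_v$ with $\langle A_uw,w'\rangle=\langle \mathrm{II}(w,w'),u\rangle$.

**Definition 1 (Regular Region and Window).** The set $\mathrm{Reg}(\mathcal M)$ consists of all $x$ that have a unique nearest point $v\in\mathcal M$ and satisfy $I-A_{x-v}\succ0$. A *window* is a nonempty connected open set $U$ with compact closure in $\mathrm{Reg}(\mathcal M)$. It is *surrounding* if $\pi_{\mathcal M}:U\to\mathcal M$ has a smooth right inverse.

The regular region is open. It contains the tubes $\mathcal M(q)$, $q<1$, of Shen et al. [2025], whose radius is $q$ times the local reach. Indeed, if $v+u\in\mathcal M(q)$, then $v+tu$ projects uniquely to $v$ for all $t$ near $1$ [Cloninger and Klock, 2021]. Hence $I-tA_u\succeq0$ for some $t>1$.

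We abbreviate $\pi=\pi_{\mathcal M}$. Let $\mathcal G$ be the set of orthogonal projectors of rank $D-d$, and put $Q^\perp=I-Q$. Let $N(x)\in\mathcal G$ project onto $N_{\pi(x)}$. In orthonormal coordinates $T_v\oplus N_v$ centered at $v$, the manifold is locally the graph of a map $\varphi$ that vanishes to second order. For $x=(x',x'')$ projecting near $v$, the tangent coordinate $\gamma$ of $\pi(x)$ solves
$$\gamma=x'+\mathrm d\varphi(\gamma)^\top\big(x''-\varphi(\gamma)\big). \tag{3}$$
Thus $\pi$ is a smooth submersion on $\mathrm{Reg}(\mathcal M)$, with
$$\mathrm d\pi(x)=(I-A_{x-\pi(x)})^{-1}N^\perp(x). \tag{4}$$

For $\epsilon\le1/2$, let $\mathcal D(\epsilon)$ be the set of smooth maps $\Phi:\mathbb R^D\to\mathbb R^D$ with $\|\Phi-\mathrm{id}\|_{C^2}\le\epsilon$. We write $\pi_\Phi$ and $N_\Phi$ for the objects attached to the manifold $\Phi\mathcal M$.

**Definition 2 (Identifiability).** The pair $(\mathcal M,g)$ is *identifiable* on a window $U$ if the following holds. Whenever $U$ is also a window of a $d$-dimensional manifold $\mathcal M'$ and $g'\circ\pi_{\mathcal M'}=g\circ\pi$ on $U$ for some function $g'$, we have $\pi_{\mathcal M'}=\pi$ on $U$.

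### 2.2 Three Geometric Notions

**Definition 3 (Twin Rulings).** A *ruled patch* of dimension $m$ is a smooth germ $R(a,t)=b(a)+tZ(a)$ at $0\in\mathbb R^{m-1}\times\mathbb R$ such that $R(0)\in\mathrm{Reg}(\mathcal M)$ and $\pi\circ R$ is an immersion. Two ruled patches of dimension $1\le m<d$ are *twin rulings* if $R_1(0)\ne R_2(0)$ and $\pi\circ R_2=\pi\circ R_1\circ\psi$ for a local diffeomorphism $\psi$ fixing $0$.

For $m=1$, twin rulings are two different lines that project onto the same curve.

**Definition 4 (Parallel Fields).** The space $\mathrm{Par}(U)$ consists of the smooth maps $\zeta:U\to\mathbb R^D$ with $N^\perp\zeta=0$ and $N\,\mathrm d\zeta=0$.

Such fields have constant length. Parallel normal fields, the parallel manifolds they generate, and their relation to normal holonomy are classical [Bishop, 1975; Berndt et al., 2016].

**Definition 5 (Fully Curved).** The manifold is *fully curved* at $v$ if there is $\nu\in N_v$ such that, for every eigenvector $w$ of $A_\nu$, the map $u\mapsto A_uw$ sends $N_v$ onto $T_v$.

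### 2.3 The Read-Out of a Predictor

Fix $\Lambda,\rho>0$ and $p\in[1,\infty]$. The *read-out* $\hat\pi_F$ of a continuous function $F$ on a window $U$ with Lipschitz boundary is defined in two steps.

*Step 1: find the directions that $F$ ignores.* Among $\Lambda$-Lipschitz fields $Q:U\to\mathcal G$, let $\hat Q$ minimize
$$J_F(Q)=\Big(\int_U\int_{B_\rho}|F(x+Q(x)y)-F(x)|^2\,dy\,dx\Big)^{1/2}.$$

*Step 2: move along those directions to a surface orthogonal to them.* Among maps $z\in W^{1,\infty}(U;\mathbb R^D)$ with $\|z(x)-x\|\le\Lambda$ and $\|\mathrm dz(x)\|\le\Lambda$, let $\hat\pi_F$ minimize $\mathcal E_{\hat Q}$, where
$$\mathcal E_Q(z)=\|Q^\perp(z-\mathrm{id})\|_{L^p(U)}+\|Q\,\mathrm dz\|_{L^p(U)}.$$

Minimizers exist by Arzelà–Ascoli and weak-$*$ compactness, and any choice may be used. Step 2 is a convex problem. Its second term is modeled on the energy of a connection Laplacian, which Singer and Wu [2012] used in data analysis for the tangent bundle.

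## 3 Identifiability and Denoising Theory

### 3.1 Assumptions

The following assumptions are used in Theorems 2 and 3. Theorem 1 does not need them.

**Assumption 1 (Window).** The window $U$ has Lipschitz boundary, and its $3\rho$-neighborhood lies in a window $\Omega$. On $U$, the distance $\|x-\pi(x)\|$ and the Lipschitz constants of $\pi$ and $N$ are at most $\Lambda/2$. Also $\rho\Lambda\le1/2$.

For any window with Lipschitz boundary, this only asks that $\Lambda$ be large and $\rho$ small.

**Assumption 2 (Manifold).** We have $D\ge2d$ and $\mathrm{Par}(U)=\{0\}$. The manifold has no twin rulings and is fully curved on $\pi(\overline U)$.

Proposition 1 below shows that these conditions are generic. For $d\ge2$ and $D\ge4d-1$, a generic manifold satisfies them for every window. For $d\ge2$ and $D\ge2d$, it satisfies them whenever $\pi(\overline U)$ avoids a fixed closed nowhere dense set. A generic curve in odd ambient dimension satisfies them for every surrounding window.

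**Assumption 3 (Target Function).** For some $\alpha\in(0,1]$ and $L,\lambda>0$, we have $|g(v)-g(v')|\le L\|v-v'\|^\alpha$ on $\mathcal M$. Moreover,
$$\sup_{\mathcal M\cap B(v,t)}g-\inf_{\mathcal M\cap B(v,t)}g\ge\lambda t^\alpha\qquad\text{for } v\in\pi(\Omega),\ 0<t\le1.$$

Some lower bound is needed, because a constant label reveals nothing. With $\alpha=1$, every $C^1$ function without critical points in $\pi(\overline\Omega)$ qualifies. The geodesic distance to a point qualifies for every $\Omega$.

Constants $c,C>0$ may depend on the fixed objects in these assumptions and in the statements below, including $\mathcal M$ and $D$. They never depend on $F$, $n$, $\sigma$ or the individual perturbation $\Phi$.

### 3.2 Identifiability Theory

**Theorem 1.**

*(a) Let $d\ge2$ and $D\ge d+2$. For a generic $\mathcal M$, the following holds for every window $U$ and every function $g:\mathcal M\to\mathbb R$. The pair $(\mathcal M,g)$ is identifiable on $U$ if and only if $g$ is not constant on any nonempty open subset of $\pi(U)$.*

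*(b) Let $d=1$ and let $D$ be odd. For a generic $\mathcal M$, the same equivalence holds for every surrounding window and every $g$.*

*(c) Let $D=d+1$, or let $d=1$ and $D$ be even. Then no pair $(\mathcal M,g)$ is identifiable on any window.*

Genericity cannot be dropped. The proof of (c) also applies to every manifold contained in a hyperplane or a sphere, since such a manifold has a parallel unit normal.

### 3.3 Stability Theory

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\max\{1,2\alpha\}\le p<\infty$. For every continuous $F:\overline\Omega\to\mathbb R$,*
$$\int_U\|\hat\pi_F(x)-\pi(x)\|^p\,dx\le C\int_\Omega|F(x)-f(x)|^2\,dx .$$

The choice $p=2$ is always allowed. The bound is deterministic, so it does not depend on how $F$ was trained.

For transformers, suppose $\mathcal M(q)\subset[0,1]^D$ and draw $x_1,\dots,x_n$ independently from a law $P$ on $\mathcal M(q)$. Let $\hat{\mathrm T}_n$ be the least squares fit to the pairs $(x_i,f(x_i))$ over the transformer class of Shen et al. [2025, Theorem 2]. That theorem states $\mathbb E\|\hat{\mathrm T}_n-f\|_{L^2(P)}^2=\tilde O(n^{-2\alpha/(2\alpha+d)})$. Combining it with Theorem 2 gives the following.

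**Corollary 1.** *Suppose also that the hypotheses of Theorem 2 hold and that $P$ dominates a positive multiple of Lebesgue measure on $\Omega$. Then any measurable choice of the read-out satisfies*
$$\mathbb E\int_U\|\hat\pi_{\hat{\mathrm T}_n}(x)-\pi(x)\|^p\,dx=\tilde O\big(n^{-\frac{2\alpha}{2\alpha+d}}\big).$$

### 3.4 Estimation Theory

Fix $(\mathcal M,g)$ satisfying Assumptions 1–3. Let $\mathcal C(\epsilon)$ consist of the pairs $(\Phi\mathcal M,g')$ such that $\Phi\in\mathcal D(\epsilon)$ and $g'$ satisfies Assumption 3 on $\Phi\mathcal M$ with constants $2L$ and $\lambda/2$.

Let $P$ have compact support in $\mathrm{Reg}(\mathcal M)$ and dominate a positive multiple of Lebesgue measure on $\Omega$. We observe $n$ independent pairs
$$X_i\sim P,\qquad Y_i=g'(\pi_\Phi(X_i))+\sigma\varepsilon_i,$$
where the $\varepsilon_i$ are standard Gaussian and independent of the inputs.

**Theorem 3.** *For every sufficiently small fixed $\epsilon>0$, all large $n$ and all $\sigma\in[0,1]$,*
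$$c\,\delta_n\le\inf_{\hat\pi}\sup_{\mathcal C(\epsilon)}\mathbb E\sup_{x\in U}\|\hat\pi(x)-\pi_\Phi(x)\|\le C\delta_n,$$
*where $\delta_n$ is given by (2). The lower bound holds even when $P$ is known.*

All members of $\mathcal C(\epsilon)$ have the same input distribution. The convergence is therefore due entirely to the labels.

## 4 Proof of Main Results

### 4.1 Basic Geometric Tools

The four lemmas below are proved in Appendix A.

**Lemma 1 (Perturbation).** *Let $\mathcal X\subset\mathrm{Reg}(\mathcal M)$ be compact. For small $\epsilon$ and $\Phi\in\mathcal D(\epsilon)$, we have $\mathcal X\subset\mathrm{Reg}(\Phi\mathcal M)$. As $\epsilon\to0$, the maps $\pi_\Phi,N_\Phi$ and their first derivatives converge uniformly on $\mathcal X$ to those of $\mathcal M$. For $x\in\mathcal X$ and $v=\pi(x)$,*
$$\|\Phi^{-1}(\pi_\Phi(x))-v\|\asymp\|N^\perp(x)\,\mathrm d\Phi(v)^\top(x-\Phi(v))\|. \tag{5}$$

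**Lemma 2 (Local Tilts).** *Let $U\subset\mathcal X$ be a window, with $\mathcal X$ as above, and fix a small $\epsilon$. For all small $h$ there are $K\ge ch^{-d}$ points $x_j\in U$ and maps $\Phi_\omega\in\mathcal D(\epsilon)$, $\omega\in\{0,1\}^K$, with the following properties. Put $v_j=\pi(x_j)$ and $\varpi_\omega=\Phi_\omega^{-1}\circ\pi_{\Phi_\omega}$.*

1. *The cells $\mathcal X_j=\{x\in\mathcal X:\|\pi(x)-v_j\|<h\}$ are disjoint, and $\varpi_\omega=\pi$ on the rest of $\mathcal X$.*
2. *On $\mathcal X_j$, the map $\varpi_\omega$ depends only on $\omega_j$, takes values in $\pi(U)$, and satisfies $\|\varpi_\omega-\pi\|\le h$.*
3. *The distance $\|\pi_{\Phi_\omega}(x_j)-v_j\|$ is zero if $\omega_j=0$ and at least $c_0h$ if $\omega_j=1$, where $c_0>0$ is fixed.*

**Lemma 3 (Drift).** *Under Assumption 1, let $x\in\overline U$, $Q\in\mathcal G$ and $\theta=\|Q-N(x)\|$. Then $y\mapsto\pi(x+Qy)$ is $C\theta$-Lipschitz on $B_{2\rho}$.*

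**Lemma 4 (From Fibers to Base Points).** *Suppose Assumption 1 holds, $\mathrm{Par}(U)=\{0\}$ and $1\le p\le\infty$. For every measurable $Q:U\to\mathcal G$, each minimizer $z$ of $\mathcal E_Q$ in Step 2 satisfies*
$$\|z-\pi\|_{L^p(U)}\le C\|Q-N\|_{L^p(U)}.$$

Lemmas 3 and 4 also hold for $\Phi\mathcal M$, uniformly over $\Phi\in\mathcal D(\epsilon)$ for small $\epsilon$.

### 4.2 Proof of Theorem 1

The main ingredient is the following proposition, proved in Appendix B.

**Proposition 1.** *A generic $\mathcal M$ has these properties.*

1. *It has no twin rulings.*
2. *If $d\ge2$ and $D\ge d+2$, then $\mathrm{Par}(U)=\{0\}$ for every window. If $d=1$ and $D$ is odd, this holds for every surrounding window.*
3. *It is fully curved on an open dense set if $D\ge2d$, and everywhere if $D\ge4d-1$.*

*Proof of Theorem 1.*

**• The labels determine the fibers.** Suppose $\mathcal M$ has no twin rulings and $g$ is not constant on any nonempty open subset of $\pi(U)$. Let $f=g'\circ\pi'$ be a second representation on $U$, with manifold $\mathcal M'$ and normal projector $N'$. We claim that $N'=N$.

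If not, there is a smooth local normal field $\nu'$ of $\mathcal M'$ such that $Z=\nu'\circ\pi'$ satisfies $\mathrm d\pi(Z)\ne0$ on a nonempty open set. Since $\mathrm d\pi'(Z)=0$, both $Z$ and $f$ are constant along integral curves of $Z$. In particular, these curves are straight lines. The function $f$ is also constant along integral curves of the columns of $N$.

Consider the Lie algebra generated by $Z$ and the columns of $N$. Near a point of our open set where its rank is maximal, it spans an involutive distribution of constant rank $D-d+m$, with $m\ge1$. Let $\mathcal S$ be a connected local leaf given by the Frobenius theorem.

The Chow–Rashevskii theorem states that if vector fields and their brackets span every tangent space of a connected manifold, then finite chains of their integral curves join any two points [Montgomery, 2002, Chapter 2]. Hence $f$ is constant on $\mathcal S$.

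The tangent spaces of $\mathcal S$ contain $\ker\mathrm d\pi$. After shrinking, $\pi|_{\mathcal S}$ is therefore a submersion onto an $m$-dimensional submanifold $\Sigma$, with fibers of dimension $D-d\ge1$. As $g$ is constant on $\Sigma$, we have $m<d$.

Take distinct $x_1,x_2\in\mathcal S$ in one fiber. Choose germs $b_i:(\mathbb R^{m-1},0)\to(\mathcal S,x_i)$ whose projected tangent spaces complement $\mathrm d\pi(Z(x_i))$ in the tangent space of $\Sigma$. The patches $R_i(a,t)=b_i(a)+tZ(b_i(a))$ lie in $\mathcal S$, and both $\pi\circ R_i$ parametrize $\Sigma$ locally. These are twin rulings, a contradiction.

**• The fibers determine the base points.** Put $\zeta=\pi'-\pi=(\mathrm{id}-\pi)-(\mathrm{id}-\pi')$. Since $N'=N$, we have $N^\perp\zeta=0$, and (4) gives $N\,\mathrm d\zeta=0$. Thus $\zeta\in\mathrm{Par}(U)$. Proposition 1 now yields identifiability in (a) and (b).

**• Necessity of the condition on $g$.** Suppose $g$ is constant on a nonempty open set $O\subset\pi(U)$. Apply Lemma 2 to a ball inside $U\cap\pi^{-1}(O)$, with $\mathcal X=\overline U$ and $\omega\ne0$. For $g'=g\circ\Phi_\omega^{-1}$ we get $g'\circ\pi_{\Phi_\omega}=g\circ\varpi_\omega=f$ on $U$, while $\pi_{\Phi_\omega}\ne\pi$.

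**• The exceptional dimensions.** In both cases of (c), $\mathcal M$ has a unit normal field $\xi$ whose derivative is tangential. A compact hypersurface has a global unit normal by the Jordan–Brouwer theorem. For a closed curve, parallel transport of the normal space once around the curve lies in $SO(D-1)$. It fixes a unit vector when $D-1$ is odd, and transporting that vector gives $\xi$.

Extend $\xi$ smoothly with compact support, and let $\Phi=\mathrm{id}+t\xi$ for small $t\ne0$. For $v=\pi(x)$ we have $\mathrm d\Phi(v)T_v\subset T_v$ and $x-\Phi(v)\in N_v$. The right side of (5) vanishes, so $\pi_\Phi=\Phi\circ\pi$ on $U$. The pair $(\Phi\mathcal M,g\circ\Phi^{-1})$ has the same labels and moves every clean input by $|t|$. $\square$

### 4.3 Proof of Theorem 2

A scalar label is constant along many curves in $\mathcal M$, so a lower bound on the diameter of a projected set would not suffice. We show that a misaligned flat disc projects onto a whole ball, even if it is tilted in only one direction. The proof is in Appendix B.

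**Proposition 2.** *Under Assumptions 1 and 2, let $x\in U$, $Q\in\mathcal G$ and $\theta=\|Q-N(x)\|>0$. Then $\pi(x+QB_\rho)$ contains $\mathcal M\cap B(v,c\theta)$ for some $v\in\mathcal M$. The same holds for $\Phi\mathcal M$, uniformly over $\Phi\in\mathcal D(\epsilon)$ for small $\epsilon$.*

*Proof of Theorem 2.*

**• Wrong directions change the label.** Put $f_{x,Q}(y)=f(x+Qy)-f(x)$ and $\theta=\|Q-N(x)\|$. Proposition 2, Lemma 3 and Assumption 3 give
$$\sup_{B_\rho}|f_{x,Q}|\ge c_1\theta^\alpha,\qquad |f_{x,Q}(y)-f_{x,Q}(y')|\le C_1\theta^\alpha\|y-y'\|^\alpha\quad(y,y'\in B_{2\rho}). \tag{6}$$
So $|f_{x,Q}|\ge c_1\theta^\alpha/2$ on the part of $B_\rho$ within a fixed distance of a maximizer. Integrating, for every field $Q$,
$$J_f(Q)^2\ge c\int_U\|Q-N\|^{2\alpha}. \tag{7}$$

**• Replacing $f$ by $F$.** Let $Q$ be $\Lambda$-Lipschitz and $y\in B_\rho$. Since $\rho\Lambda\le1/2$, the map $x\mapsto x+Q(x)y$ sends $U$ injectively into $\Omega$ and has a $2$-Lipschitz inverse. A change of variables gives
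$$|J_F(Q)-J_f(Q)|\le J_{F-f}(Q)\le C\|F-f\|_{L^2(\Omega)}.$$
The field $N$ is admissible in Step 1, and $J_f(N)=0$ by Lemma 3. Therefore $J_f(\hat Q)\le2C\|F-f\|_{L^2(\Omega)}$.

**• Combining the bounds.** We have $\|\hat Q-N\|\le1$ and $p\ge2\alpha$. By Lemma 4 and (7),
$$\int_U\|\hat\pi_F-\pi\|^p\le C\int_U\|\hat Q-N\|^{2\alpha}\le C\|F-f\|_{L^2(\Omega)}^2.\qquad\square$$

### 4.4 Proof of Theorem 3

**• Upper bound.** Estimate (6) and Lemma 4 hold uniformly over $\mathcal C(\epsilon)$. In this step, $f,\pi,N$ refer to the true member of the class.

Fix $0<r<\rho$ with $2C_1r^\alpha\le c_1/2$, and set $h=C_0\delta_n$ for a large constant $C_0$. Let $\bar Y(x,Q)$ be the average of the labels whose inputs lie in the cylinder
$$\{x':\|Q(x'-x)\|\le r,\ \|Q^\perp(x'-x)\|\le h\},$$
with value zero if there are none. Take $h$-nets of $U$, $B_\rho$ and $\mathcal G$, of size polynomial in $n$. For net points $x$ and $Q$, define
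$$\Delta(x,Q)=\max_y|\bar Y(x+Qy,Q)-\bar Y(x,Q)|,$$
where $y$ runs over its net. Let $\hat Q(x)$ minimize $\Delta(x,\cdot)$, and extend $\hat Q$ to $U$ using the nearest net point. Let $\hat\pi$ be the output of Step 2 with $p=\infty$.

Each cylinder used lies in $\Omega$ and has probability at least $ch^d$. By (2), $nh^d\ge C_0^d\ln n$ and $nh^{2\alpha+d}\ge\sigma^2\ln n$. Apply Chernoff and Gaussian tail bounds, with a union bound over the cylinders. With probability at least $1-1/n$, every cylinder contains at least $cnh^d$ inputs, and every average of the noise has size at most
$$C\sigma\sqrt{\ln n/(nh^d)}\le Ch^\alpha .$$

On the cylinder centered at $x+Qy$, the function $f$ differs from $f(x+Qy)$ by at most $C_1(r\theta)^\alpha+Ch^\alpha$. This follows from (6) and the Hölder continuity of $f$. On the event above, we therefore have
$$\tfrac12c_1\theta^\alpha-Ch^\alpha\le\Delta(x,Q)\le C\theta^\alpha+Ch^\alpha .$$
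Some net element has $\theta\le h$, so $\|\hat Q-N\|\le Ch$ at net points. The same bound holds on $U$ because $N$ has bounded derivative on $\Omega$. Lemma 4 gives $\sup_U\|\hat\pi-\pi\|\le Ch$. The exceptional event adds at most $2\Lambda/n\le C\delta_n$ to the risk.

**• Lower bound.** Apply Lemma 2 with $\mathcal X=\operatorname{supp}P$, and put $g_\omega=g\circ\Phi_\omega^{-1}$. The maps $\Phi_\omega^{\pm1}$ are $2$-Lipschitz, and $\varpi_\omega(\Omega)\subset\pi(\Omega)$. Hence $(\Phi_\omega\mathcal M,g_\omega)\in\mathcal C(\epsilon)$. Its regression function is $g\circ\varpi_\omega$.

Draw $\omega$ uniformly. An estimator with uniform error below $c_0h/2$ recovers all of $\omega$ from its values at the $x_j$. Condition on the inputs, and let $n_j$ count those in $\mathcal X_j$. The cells then give independent binary tests. Their Kullback–Leibler divergences satisfy $\kappa_j\le Cn_jh^{2\alpha}/\sigma^2$ when $\sigma>0$, and $\kappa_j=0$ whenever $n_j=0$.

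Test $j$ has Bayes error at least $e^{-\kappa_j}/4$ [Tsybakov, 2009, Lemma 2.6]. So the conditional probability of recovering $\omega$ is at most
$$\exp\Big(-\tfrac14\sum_je^{-\kappa_j}\Big). \tag{8}$$

First let $\sigma>0$ and $h=c_2(\sigma^2\ln n/n)^{1/(2\alpha+d)}$. At least $K/2$ cells have $n_j\le2n/K$, and hence $\kappa_j\le Cc_2^{2\alpha+d}\ln n$. Since $K\ge c(n/\ln n)^{1/3}$, the bound (8) tends to zero for small $c_2$.

Next let $h=c_2(\ln n/n)^{1/d}$, with $c_2$ so small that $K\ge8n/\ln n$. At least $K/2$ cells have probability at most $\ln n/(4n)$. Each of these is empty with probability at least $n^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, the number of empty cells tends to infinity in probability. So (8) tends to zero in probability.

The minimax risk is thus at least a constant times each term of (2). $\square$

## 5 Conclusion and Discussion

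On a generic task-level manifold of dimension and codimension at least two, one scalar task determines the clean input. Under Assumptions 1–3, every accurate predictor of that task contains an accurate denoiser. This gives a precise meaning to the denoising interpretation of Shen et al. [2025].

Our quantitative results have limitations. The constants come from compactness arguments, so we do not control their growth in $D$. Step 1 of the read-out is nonconvex, and we make no claim of computational efficiency. For $d+2\le D<2d$ we prove identifiability but no rate. Finally, Theorem 3 is sharp for the map $\pi$. Whether the set $\mathcal M$ can be estimated faster in Hausdorff distance remains open.

## A Proof of the Basic Geometric Tools

### A.1 Proof of Lemma 1

For $x\in\mathcal X$, consider the function $w\mapsto\frac12\|x-w\|^2$ on $\mathcal M$. By compactness, its Riemannian Hessian lies between $cI$ and $CI$ on a convex geodesic ball of fixed radius about $v=\pi(x)$. Outside that ball, the function exceeds its minimum by a fixed amount.

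Both properties persist for $w\mapsto\frac12\|x-\Phi(w)\|^2$ when $\epsilon$ is small. This function therefore has a unique minimizer, which is nondegenerate and is its only critical point in the ball. The distance from $v$ to the minimizer is comparable to the norm of the gradient at $v$, which gives (5).

The right side of (5) is $O(\epsilon)$, so $\pi_\Phi\to\pi$. Tangent spaces and second fundamental forms converge under $C^2$ convergence. They determine $N_\Phi$, $\mathrm d\pi_\Phi$ and $\mathrm dN_\Phi$ through (4) and the chain rule. $\square$

### A.2 Proof of Lemma 2

Choose a closed ball in $U\setminus\mathcal M$. Its projection has nonempty interior. For small $h$, the ball therefore contains $K\ge ch^{-d}$ points $x_j$ whose projections $v_j$ are $4h$-separated and satisfy $\mathcal M\cap B(v_j,2h)\subset\pi(U)$.

Choose unit vectors $e_j\in T_{v_j}$ and a smooth function $\chi$ supported in the open unit ball, with $\chi(0)=1$. Set
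$$\Phi_\omega(x)=x+\epsilon'h\sum_j\omega_j\,\langle x-v_j,e_j\rangle\,\chi\Big(\frac{x-v_j}{h}\Big)(x_j-v_j).$$
The perturbation has $C^2$ norm $O(\epsilon')$ and $C^1$ norm $O(\epsilon'h)$. For a small fixed $\epsilon'$, we get $\Phi_\omega\in\mathcal D(\epsilon)$, and (5) gives $\|\varpi_\omega-\pi\|\le h$. Outside the cells, the right side of (5) is zero.

For $x\in\mathcal X_j$, the point $\varpi_\omega(x)$ lies in $B(v_j,2h)$, where $\Phi_\omega$ depends only on $\omega_j$. Uniqueness of the critical point in A.1 shows that $\varpi_\omega(x)$ depends only on $\omega_j$ as well.

Finally, $\Phi_\omega(v_j)=v_j$, and at $x_j$ the right side of (5) equals $\omega_j\epsilon'h\|x_j-v_j\|^2$. Since $\|x_j-v_j\|$ is bounded below, item 3 follows. $\square$

### A.3 Proof of Lemma 3

The tangent projector is Lipschitz on $\mathcal M$. By (4), the map $\Pi(y)=\pi(x+Qy)$ satisfies
$$\|\mathrm d\Pi(y)\|\le C\|N^\perp(x+Qy)Q\|\le C\big(\theta+\|\Pi(y)-\Pi(0)\|\big).$$
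Grönwall's inequality along rays gives $\|\Pi(y)-\Pi(0)\|\le C\theta$. Hence $\|\mathrm d\Pi\|\le C\theta$. The constants are uniform in $\Phi$ by Lemma 1. $\square$

### A.4 Proof of Lemma 4

All norms here are in $L^p(U)$. The usual compactness proof of Poincaré's inequality gives
$$\|\zeta\|\le C\big(\|N^\perp\zeta\|+\|\mathrm d\zeta-(\mathrm dN)\zeta\|\big),\qquad\zeta\in W^{1,p}(U;\mathbb R^D). \tag{9}$$
Indeed, if (9) failed, there would be a sequence of norm one for which the bracket tends to zero. It is bounded in $W^{1,p}$, so a subsequence converges in $L^p$ by Rellich's theorem. The limit satisfies $\zeta\ne0$, $N^\perp\zeta=0$ and $\mathrm d\zeta=(\mathrm dN)\zeta$, and the last equation makes it smooth. Differentiating $N^2=N$ gives $N(\mathrm dN)N=0$, so $N\,\mathrm d\zeta=0$. This contradicts $\mathrm{Par}(U)=\{0\}$.

Replacing $N$ by $N_\Phi$ changes the bracket by $o(1)\|\zeta\|$ as $\epsilon\to0$. So (9) is uniform in $\Phi$.

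Now let $z$ be admissible in Step 2. Put $w=z-\pi$ and $\zeta=Nw$. Then
$$N^\perp w=N^\perp(z-\mathrm{id}),\qquad \mathrm d\zeta-(\mathrm dN)\zeta=(\mathrm dN)N^\perp w+N\,\mathrm dz .$$
By (9), $\|z-\pi\|\le C\mathcal E_N(z)$. Every admissible $z$ also satisfies $|\mathcal E_Q(z)-\mathcal E_N(z)|\le2\Lambda\|Q-N\|$. The map $\pi$ is admissible and $\mathcal E_N(\pi)=0$. A minimizer of $\mathcal E_Q$ therefore has $\mathcal E_N(z)\le4\Lambda\|Q-N\|$. $\square$

## B Proof of Propositions 1 and 2

### B.1 Proof of Proposition 1

Let $\mathcal P_k$ be the space of polynomial maps $\mathbb R^d\to\mathbb R^{D-d}$ with terms of degrees $2,\dots,k$. We use the following consequence of Thom's transversality theorem [Golubitsky and Guillemin, 1973, Theorem II.4.9].

> Suppose a semialgebraic subset of $\mathcal P_k$ has codimension greater than $d$ and is invariant under $O(d)\times O(D-d)$. Then, for generic $\mathcal M$, the Taylor polynomial of the graph map $\varphi$ avoids this subset at every point.

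To see this, note that after a local choice of frames the Taylor polynomial is a submersive function of the $k$-jet of the embedding. The subset pulls back to countably many submanifolds of codimension greater than $d$, and transversality to them means avoiding them. We also use the standard facts on projections and fiber dimensions of semialgebraic sets [Bochnak et al., 1998].

**• No twin rulings.** Fix $1\le m<d$. We show that a pair of ruled patches has $O(k^{m-1})$ Taylor coefficients up to order $k$, whereas being twins imposes order $k^m$ conditions on $\varphi$.

Consider triples $(\varphi,R_1,R_2)$ with $\varphi\in\mathcal P_k$ and $R_i(a,t)=b_i(a)+tZ_i(a)$, where $b_i,Z_i$ are polynomials of degree less than $k$. Require that $R_i(0)=(0,u_i)$, that $u_1\ne u_2$, and that $G_i=I-A_{u_i}\succ0$. Write $w=(a,t)$, and let $\gamma_i(w)$ be the solution of (3) with $x=R_i(w)$ and $\gamma_i(0)=0$.

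Let $\mathcal Z$ be the set of triples for which the maps $\Gamma_i=\mathrm d\gamma_i(0)$ are injective and
$$\gamma_2=\gamma_1\circ\psi+O(\|w\|^k) \tag{10}$$
for some polynomial $\psi$ of degree less than $k$ with $\psi(0)=0$. The Taylor coefficients of $\gamma_i$ are rational functions of the triple, so $\mathcal Z$ is semialgebraic. Twin rulings of $\mathcal M$ give an element of $\mathcal Z$, because Taylor truncation changes each $\gamma_i$ by $O(\|w\|^k)$.

Fix $R_1,R_2$ and $3\le j\le k$. Suppose $\varphi$ and $\tilde\varphi$ both give elements of $\mathcal Z$ and agree in degrees below $j$. Let $\eta$ be the degree $j$ part of $\tilde\varphi-\varphi$. Subtracting the two versions of (3) yields
$$\tilde\gamma_i(w)-\gamma_i(w)=G_i^{-1}\big(\nabla\langle\eta,u_i\rangle\big)(\Gamma_iw)+O(\|w\|^j). \tag{11}$$

By (10), $\Gamma_1$ and $\Gamma_2$ have the same range $E$, of dimension $m<d$. Choose a unit vector $e\perp E$. Choose also a smooth function $H$ near $0\in\mathbb R^d$ that vanishes on the image of $\gamma_1$ and has $\nabla H(0)=e$. Define homogeneous polynomials of degree $j-1$ by
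$$\ell_i=\big\langle e,\,G_i^{-1}\nabla\langle\eta,u_i\rangle\big\rangle .$$
Equations (10) and (11) give $H(\tilde\gamma_i(w))=\ell_i(\Gamma_iw)+O(\|w\|^j)$ for $i=1,2$. We also have $\tilde\gamma_2=\tilde\gamma_1\circ\tilde\psi+O(\|w\|^k)$, where $\Gamma_1\,\mathrm d\tilde\psi(0)=\Gamma_2$. Comparing terms of degree $j-1$ gives
$$(\ell_1-\ell_2)|_E=0. \tag{12}$$

We claim that the linear map $\eta\mapsto(\ell_1-\ell_2)|_E$ is onto the homogeneous polynomials of degree $j-1$ on $E$. Let $\beta$ be such a polynomial, extended to $\mathbb R^d$ by orthogonal projection onto $E$. For $\eta(s)=\langle e,s\rangle\beta(s)\,\nu$, the image is
$$\langle\nu,\mu_1u_1-\mu_2u_2\rangle\,\beta,\qquad \mu_i=\langle e,G_i^{-1}e\rangle>0.$$
It remains to check that $\mu_1u_1\ne\mu_2u_2$. Otherwise $u_i=t_i\nu_0$ for a unit vector $\nu_0$, and the function $t\mapsto t\langle e,(I-tA_{\nu_0})^{-1}e\rangle$ takes equal values at $t_1\ne t_2$. Between these points $I-tA_{\nu_0}\succ0$, and the derivative of the function is $\|(I-tA_{\nu_0})^{-1}e\|^2>0$. This is impossible, so the claim holds.

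Thus, given the patches and the lower degree terms, (12) confines the degree $j$ part of $\varphi$ to an affine subspace of codimension $\binom{m+j-2}{m-1}$. The two patches have at most $4D\binom{m+k-2}{m-1}$ coefficients. The projection of $\mathcal Z$ to $\mathcal P_k$ therefore has codimension at least
$$\sum_{j=3}^k\binom{m+j-2}{m-1}-4D\binom{m+k-2}{m-1}=\frac{k^m}{m!}-O(k^{m-1}).$$
This exceeds $d$ for large $k$, and the projection is invariant under $O(d)\times O(D-d)$. Applying transversality for each $m$ proves item 1.

**• No parallel fields when $d\ge2$ and $D\ge d+2$.** Call $\mathrm{II}$ *irreducible* if every symmetric map commuting with all $A_u$ is scalar. This condition is open. It is also dense: perturb one shape operator to have simple spectrum, and a second to have no zero entries in that eigenbasis. Imposing the condition at a countable dense set of points shows that a generic $\mathcal M$ is irreducible on an open dense set.

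Suppose $0\ne\zeta\in\mathrm{Par}(U)$. Composing $\zeta$ with a local right inverse of $\pi$ gives a nowhere vanishing normal field $\xi$ with $\mathrm d\xi=-A_\xi$, on a connected irreducible piece of $\mathcal M$. Equality of mixed derivatives gives $\mathrm{II}(w,A_\xi w')=\mathrm{II}(w',A_\xi w)$, which is the Ricci equation. So $A_\xi$ commutes with every $A_u$, and $A_\xi=\mu I$.

In a parametrization $\iota$ we now have $\partial_i\xi=-\mu\,\partial_i\iota$, and hence $\partial_j\mu\,\partial_i\iota=\partial_i\mu\,\partial_j\iota$. Since $d\ge2$, the function $\mu$ is constant. Therefore $\xi(v)=b-\mu v$ for a fixed vector $b$.

The affine map $\Psi(x)=x+t(b-\mu x)$ sends $v+u$ to $v+t\xi(v)+(1-t\mu)u$. For small $t\ne0$, it satisfies $\pi\circ\Psi=\pi$ near a point $v$ of the piece, and it moves $v$. A tangent line at $v$ and its image under $\Psi$ are then twin rulings. This contradicts item 1.

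**• No parallel fields when $d=1$ and $D$ is odd.** On a surrounding window, a nonzero parallel field gives a fixed vector of the holonomy $\mathrm{Hol}$, the normal parallel transport once around the curve. We show that $\det(I-\mathrm{Hol})\ne0$ on an open dense set of curves.

Immersed closed curves in $\mathbb R^D$ form an open set of maps, which is connected for $D\ge3$ by general position. On this set the determinant is continuous. It is real analytic along line segments, because transport along a curve $\iota$ solves the linear equation $\xi'=-\langle\xi,\iota''\rangle\iota'/\|\iota'\|^2$. By analytic continuation, it suffices to find one immersed curve with nonzero determinant.

In $\mathbb R^3$, take the closed polygon with edges $e_1,e_2,e_3,-(e_1+e_2+e_3)$, and round each corner within its plane. The four edge directions divide the unit sphere into an octant and three congruent triangles, each of area $7\pi/6$. The unit tangent of the curve encloses area $\pi/2+7\pi/6=5\pi/3$. Normal transport along the curve equals spherical parallel transport along its unit tangent. By Gauss–Bonnet, the holonomy is a rotation by $\pm5\pi/3$.

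For general odd $D$, place a copy of this curve in each of the spaces $\operatorname{span}(e_1,e_{2i},e_{2i+1})$, with a common first edge. Traverse the copies in succession from the midpoint of that edge. The holonomy rotates each plane $\operatorname{span}(e_{2i},e_{2i+1})$ nontrivially, so it has no nonzero fixed vector. This completes item 2.

**• Full curvature.** The condition in Definition 5 is open in $(\mathrm{II},\nu)$, by compactness of the set of unit eigenvectors. For $D\ge2d$, choose orthonormal normals $\nu_1,\dots,\nu_d$. Perturb $A_{\nu_1}$ to have simple nonzero eigenvalues, with eigenvectors $w_i$. Each determinant $\det(A_{\nu_1}w_i,\dots,A_{\nu_d}w_i)$ is a nonzero polynomial in $A_{\nu_2},\dots,A_{\nu_d}$. The condition is therefore dense, and we impose it at a countable dense set of points.

For $D\ge4d-1$ we use the known genericity of nonsingular second fundamental forms [Harrison, 2020]. The forms with $\mathrm{II}(w,w')=0$ for some nonzero $w,w'$ have codimension at least $(D-d)-(2d-2)>d$, so a generic manifold avoids them. Then $u\mapsto A_uw$ is onto for every $w\ne0$. $\square$

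### B.2 Proof of Proposition 2

We first prove an algebraic fact.

**Lemma 5.** *Let $\mathcal M$ be fully curved at $v$, and let $b:N_v\to T_v$ be affine. If the rational map $W(u)=(I-A_u)^{-1}b(u)$ is not constant, then $\mathrm dW$ has rank $d$ on a dense subset of $N_v$.*

*Proof.* We have $W(u)-b(0)=(I-A_u)^{-1}Su$, where $Su=b(u)-b(0)+A_ub(0)$. So we may assume that $b=S$ is linear and nonzero. By openness, choose $\nu$ as in Definition 5 with $S\nu\ne0$. In terms of the spectral projectors $E_\mu$ of $A_\nu$,
$$W(t\nu)=\sum_\mu\frac{t}{1-t\mu}E_\mu S\nu .$$
Pick $\mu$ with $E_\mu S\nu\ne0$. Let $t$ tend to $1/\mu$ from one side, or to $+\infty$ if $\mu=0$. Then $\|W\|\to\infty$, and $W/\|W\|$ tends to an eigenvector $w$ of $A_\nu$. At these points,
$$\mathrm dW[\dot u]=(I-tA_\nu)^{-1}\big(S\dot u+A_{\dot u}W\big).$$
After division by $\|W\|$, the last factor converges to the surjective map $\dot u\mapsto A_{\dot u}w$. So some $d\times d$ minor of $\mathrm dW$ is a nonzero rational function, and it is nonzero on a dense set. $\square$

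We also use a standard consequence of Brouwer's theorem:

$(*)$ If continuous maps $W_k$ into $\mathbb R^d$ converge uniformly near $y_0$ to a $C^1$ map $W$ of rank $d$ at $y_0$, then for large $k$ their images contain a fixed ball about $W(y_0)$.

This follows by restricting to a $d$-dimensional disc on which $W$ is a diffeomorphism.

*Proof of Proposition 2.* Suppose the statement fails. Then there are $\Phi_k\to\mathrm{id}$ in $C^2$, points $x_k\to x\in\overline U$ and projectors $Q_k\to Q$ with the following property. Setting $N_k=N_{\Phi_k}(x_k)$ and $\theta_k=\|Q_k-N_k\|>0$, the image of
$$\Pi_k(y)=\pi_{\Phi_k}(x_k+Q_ky),\qquad y\in B_\rho,$$
contains no ball of $\Phi_k\mathcal M$ of radius $\theta_k/k$.

**• Case $Q\ne N(x)$.** The map $\Pi(y)=\pi(x+Qy)$ has maximal rank $m\ge1$ on $B_\rho$. Suppose $m<d$. Near a point of maximal rank, $\pi$ maps the flat $x+\operatorname{range}Q$ submersively onto an $m$-dimensional submanifold. Its fibers have dimension $D-d-m\ge1$, because $D\ge2d$.

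Take two distinct points in one fiber. Through each, take an affine $m$-plane in the flat that is transverse to the fiber. These planes are twin rulings, contrary to Assumption 2.

Hence $m=d$. By Lemma 1, $\Phi_k^{-1}\circ\Pi_k\to\Pi$ uniformly. Applying $(*)$ in a chart shows that the image of $\Pi_k$ contains a ball of fixed radius. Since $\theta_k\le1$, this is a contradiction.

**• Case $Q=N(x)$.** Now $\theta_k\to0$. Projectors of equal rank satisfy $\|N_k^\perp Q_k\|=\theta_k$. Along a subsequence,
$$S_k=\theta_k^{-1}N_k^\perp Q_k\longrightarrow S,\qquad\|S\|=1,\qquad S=N^\perp(x)\,S\,N(x).$$
Put $v=\pi(x)$, $u_0=x-v$ and $u_k=x_k-\Pi_k(0)$. Choose graph coordinates for $\Phi_k\mathcal M$ at $\Pi_k(0)$ that converge to those for $\mathcal M$ at $v$. The graph maps then satisfy $\varphi_k\to\varphi$ in $C^2$ on a fixed neighborhood of $0$.

By Lemma 3, the tangent coordinate $\gamma_k(y)$ of $\Pi_k(y)$ is $O(\theta_k)$. Equation (3) reads
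$$\gamma_k=\theta_kS_ky+\mathrm d\varphi_k(\gamma_k)^\top\big(u_k+N_kQ_ky-\varphi_k(\gamma_k)\big)=\theta_kSy+A_{u_0+Qy}\gamma_k+o(\theta_k),$$
uniformly on $B_\rho$. Lemma 3 also gives $\pi(x+Qy)=v$, so $I-A_{u_0+Qy}$ is uniformly positive definite. Therefore, uniformly on $B_\rho$,
$$\gamma_k(y)/\theta_k\longrightarrow W(u_0+Qy),\qquad W(u)=(I-A_u)^{-1}S(u-u_0).$$

The map $W$ has nonzero derivative at $u_0$. By Lemma 5, the limit has rank $d$ at some $y\in B_\rho$. By $(*)$, the image of $\gamma_k$ contains a ball of radius $c\theta_k$ for large $k$. The graph of $\varphi_k$ over that ball lies in the image of $\Pi_k$ and contains a ball of $\Phi_k\mathcal M$ of the same radius. This is again a contradiction. $\square$
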